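\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsthm,amssymb,amsmath,algorithm,algpseudocode}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\AF}{\mathit{AF}}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\undec}{\mathtt{undec}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\pth}{\mathsf{path}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Strong Admissibility in Acyclic and Ranked Planar Frameworks,\\
a Quasi-Polynomial Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly admissible labelling explains why an argument is in the grounded
extension, and one would like this explanation to be small. The known
polynomial algorithms do not guarantee that it is. In the current paper, we
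show that planarity makes a near-optimal guarantee possible. For every
$0<\eps\leq 1$ and every planar framework with $n$ arguments whose only even
cycles are mutual attacks, we compute a strongly admissible labelling for a
given argument that is at most $1+\eps$ times as big as the smallest one, in
time $n^{O(\eps^{-6}\log^{18}n)}$. For an arbitrary planar framework, we obtain
the same guarantee relative to the smallest labelling that follows a given
ranking of the arguments, such as the grounded min-max numbering. Finding an
exact minimum is NP-hard already for planar acyclic frameworks. The underlying
result is a quasi-polynomial approximation scheme for minimum-weight solutions
of planar acyclic AND/OR graphs. It also applies to minimum satisfying
assignments of planar monotone circuits of any depth.
\end{abstract}

\section{Introduction} \label{sec-intro}

Strong admissibility \cite{BG07,CD19} allows one to justify membership of the
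grounded extension while mentioning only part of the argumentation framework.
A strongly admissible labelling answers every objection to the main argument,
and every objection to these answers, without reasoning in a circle. Its size
determines how much a user has to inspect.

Minimising this size is hard \cite{CD20}. For strongly admissible sets, even
approximation within a constant factor is NP-hard \cite{DW20}. Caminada and
Harikrishnan \cite{CH22} therefore proposed to construct a labelling bottom-up
and to prune it using its min-max numbering. Their results are close to minimal
on benchmarks, but they are not close to minimal on every framework. This raises
the question of whether a guarantee can be obtained for a natural class of
frameworks on which the exact problem is still hard.

We give such a guarantee for planar frameworks. A labelling \emph{follows} a
ranking of the arguments if each label is justified by arguments of lower rank
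(Definition \ref{def-follows}).

\begin{theorem} \label{th-main}
Let $\AF$ be a planar argumentation framework with $n$ arguments, let $A$ be in
its grounded extension and let $0<\eps\leq1$. In deterministic time
$n^{O(\eps^{-6}\log^{18}n)}$ one can compute a strongly admissible labelling
that labels $A$ $\inn$, with its min-max numbering, such that the following
holds.
\begin{enumerate}
\item If $\AF$ has no simple directed cycle of even length at least four, its
size is at most $1+\eps$ times that of the smallest strongly admissible
labelling that labels $A$ $\inn$.
\item If $\AF$ has arbitrary cycles, and a ranking is given that is followed by
some labelling that labels $A$ $\inn$, its size is at most $1+\eps$ times that
of the smallest such labelling.
\end{enumerate}
\end{theorem}

Every possible output of the combined algorithm of \cite{CH22} follows the
min-max numbering of the grounded labelling. On every planar framework, point 2
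therefore comes within a factor $1+\eps$ of the best choices that their pruning
phase could have made.

The problem behind Theorem \ref{th-main} is that of finding a smallest solution
of an acyclic AND/OR graph, where shared subgoals are paid for once
\cite{Sah74}. Its weighted form contains the minimum satisfying assignment
problem for monotone circuits. Without planarity, the latter is NP-hard to
approximate within $2^{\log^{1-o(1)}n}$ \cite{ABMP01,DS04}, and the algorithm of
\cite{CMV23} has a ratio of about $n^{1-\delta}$, where $\delta$ decreases
exponentially with the depth. We give an approximation scheme for the planar
case, with no bound on depth or degree. We are not aware of an earlier
approximation scheme, or constant-factor approximation, for this case.

Planar approximation schemes usually pay for a small separator and then treat
its two sides independently \cite{LT79,Bak94}. That is not possible here. An
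argument in the separator has to be justified, and its justification may be
almost the entire solution. Our approach is to justify \emph{two paths} that
start at the same vertex. The first side can then report a whole interval of
arcs between these paths, and the second side may leave its obligations in that
interval unanswered. Any line of objections that leads to one of them has to
cross one of the two paths, where it is answered. The main work is to show that
polylogarithmically many such reports suffice, at a small cost in duplicated
vertices.

Intervals were used by Goldschlager \cite{Gol80} to \emph{evaluate} upward
planar monotone circuits (see also \cite{LMS09}). Our analysis also borrows the
combination of sampling and planar separators from geometric approximation
schemes \cite{AHW19}. Separators made of directed paths were used in
\cite{FM23} to obtain a logarithmic approximation for planar directed Steiner
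tree.

The paper is organised as follows. Section \ref{sec-prelim} recalls the
definitions and passes to AND/OR graphs. Section \ref{sec-alg} states the
algorithms and proves their correctness and runtime. Section \ref{sec-min}
proves the bound on the size of the output. Section \ref{sec-disc} discusses
what remains open, and Section \ref{sec-epi} treats weights and the hardness of
the exact problem.

\section{Preliminaries} \label{sec-prelim}

An \emph{argumentation framework} \cite{Dun95} is a finite directed graph, whose
vertices are called arguments and whose arcs are called attacks. It is
\emph{planar} if its underlying undirected graph is.

\begin{definition}
A \emph{labelling} assigns $\inn$, $\out$ or $\undec$ to each argument. Its
\emph{size} is the number of arguments labelled $\inn$ or $\out$. It is
\emph{admissible} if all attackers of each $\inn$ argument are $\out$, and each
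$\out$ argument has an $\inn$ attacker.
\end{definition}

\begin{definition}[\cite{CD19}]
The \emph{min-max numbering} of an admissible labelling gives each $\inn$
argument one more than the greatest number of its attackers (where
$\max\emptyset=0$), and each $\out$ argument one more than the least number of
its $\inn$ attackers. It takes values in $\mathbb N\cup\{\infty\}$ and is
unique. The labelling is \emph{strongly admissible} if all numbers are finite.
\end{definition}

The grounded labelling is strongly admissible, and contains the $\inn$ and
$\out$ labels of every strongly admissible labelling \cite{CD19}. Its $\inn$
arguments form the grounded extension. It can be computed, together with its
numbering, in polynomial time \cite{CH22}.

As an example, let $A$ be attacked by $B$, and $B$ by $C$ and $D$. Let $C$ have
$m\geq2$ attackers, each attacked by its own unattacked argument, and let $D$ be
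the last of a chain of five arguments. Then $C$ is numbered 3 and $D$ is
numbered 5. The algorithm of \cite{CH22} selects $C$ and returns a labelling of
size $2m+3$, whereas the minimum is 7. So its ratio can be linear even on trees.

\begin{definition} \label{def-follows}
A \emph{ranking} assigns a natural number to each argument. A labelling
\emph{follows} it if the labelling is admissible, all attackers of each $\inn$
argument have lower rank than that argument, and each $\out$ argument has an
$\inn$ attacker of lower rank.
\end{definition}

By induction on the rank, such a labelling is strongly admissible. When a
min-max numbering is used as a ranking, the $\undec$ arguments can be ranked
arbitrarily.

\begin{definition}
An \emph{AND/OR graph} is a directed acyclic graph $G$ on a vertex set $V$, with
a root $r$ from which every vertex is reachable. Each vertex is of type AND or
OR, and each OR vertex has a successor. A \emph{solution} is a set of vertices
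that contains $r$, all successors of each of its AND vertices, and some
successor of each of its OR vertices.
\end{definition}

\begin{lemma} \label{lemma-reduction}
In either case of Theorem \ref{th-main}, one can construct in polynomial time a
planar AND/OR graph on a subset of the arguments with the following properties.
Labelling the AND vertices of a solution $\inn$ and its OR vertices $\out$
yields a strongly admissible labelling that labels $A$ $\inn$. The size of a
smallest solution is the minimum referred to in that case.
\end{lemma}

\begin{proof}
Suppose a ranking is given. Go through the arguments by increasing rank. Label
an argument $\inn$ if all its attackers have lower rank and are $\out$, label it
$\out$ if it has an $\inn$ attacker of lower rank, and label it $\undec$
otherwise. By induction, the result contains the $\inn$ and $\out$ labels of
every labelling that follows the ranking. Make each $\inn$ argument an AND
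vertex, with arcs to all its attackers. Make each $\out$ argument an OR vertex,
with arcs to its $\inn$ attackers of lower rank. Keep the part reachable from
$r=A$. Each solution yields a labelling that follows the ranking, and each such
labelling that labels $A$ $\inn$ contains a solution.

For case 1, it suffices to find a ranking that is followed by all strongly
admissible labellings. In the grounded labelling, draw an arc from each $\inn$
argument to each of its attackers, and from each $\out$ argument $y$ to each
$\inn$ attacker that $y$ does not itself attack. A simple cycle of these arcs
would have even length at least four, so there is none. Choose a ranking that
decreases along the arcs. In a strongly admissible labelling, an $\out$ argument
$y$ has an $\inn$ attacker with a lower min-max number, and $y$ cannot attack
that argument. Hence the labelling follows the ranking.
\end{proof}

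From now on, $G$ is a planar AND/OR graph with $n\geq2$ vertices and a fixed
embedding. Connectivity always refers to the underlying undirected graph.

Order the vertices so that all arcs go forward. Let $C_z$ be the component of
$z$ in the subgraph induced by $z$ and the vertices after it. These sets are
nested or disjoint, and they are the subtrees of a tree $\mathcal T$ on $V$ with
root $r$. Every arc $(x,y)$ has $y\in C_x$, so no arc leaves any $C_z$.

Let $z\neq r$. The set $V\setminus C_z$ is connected, since a path from $r$ to
one of its vertices cannot enter $C_z$. As $C_z$ is connected too, the arcs
entering $C_z$ form a simple cycle of the dual graph. Fix a shortest dual path
from a face at $r$ to a face at $C_z$, and call it the \emph{ray} of $z$. It
crosses no arc with an end in $C_z$, and it ends at a face on that cycle.
Starting from this face, list the arcs entering $C_z$ as
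$e^z_1,e^z_2,\ldots$ in their order along the cycle.

\section{The Algorithms} \label{sec-alg}

We provide three algorithms. Algorithm \ref{alg-check} checks whether a set of
vertices is able to do a specified part of the work. Algorithm \ref{alg-table}
builds small sets for such parts by repeatedly taking unions. Algorithm
\ref{alg-af} applies this to an argumentation framework.

\subsection{Algorithm \ref{alg-check}}

Let $Y\subseteq V$. Working backwards through $G$, call an AND vertex of $Y$
\emph{justified} if all its successors are, and an OR vertex of $Y$ justified if
some successor is. If $r$ is justified, the justified vertices form a solution
inside $Y$.

A vertex $v$ is \emph{shielded} if every directed path from $r$ to $v$ contains
a justified vertex (possibly $v$ itself). An arc is \emph{closed} if one of its
ends is shielded. We reason about these notions using three kinds of
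\emph{atoms}:
\begin{itemize}
\item $\sh(v)$ states that $v$ is shielded;
\item $\cl(e)$ states that $e$ is closed;
\item $\pth_z(u,v,b)$, where $z\neq r$ and $b\in\{0,1\}$, states that there is a
directed path of shielded vertices from $u$ to $v$ that has \emph{parity} $b$.
The parity is the number of its arcs crossed by the ray of $z$, modulo 2.
\end{itemize}
The rules for deriving atoms are as follows. Only the first depends on $Y$.
\begin{description}
\item[R1] Derive $\sh(v)$ if $v\in Y$ is an AND vertex and $\cl(e)$ holds for
all arcs leaving it, or if $v\in Y$ is an OR vertex and $\cl(e)$ holds for some
arc leaving it.
\item[R2] From $\sh(v)$, derive $\pth_z(v,v,0)$, and $\cl(e)$ for each arc $e$
at $v$.
\item[R3] From $\pth_z(u,x,b)$ and $\pth_z(y,v,b')$, where $(x,y)$ is an arc of
parity $b''$, derive $\pth_z(u,v,b+b'+b''\bmod 2)$.
\item[R4] From $\pth_z(a,x,b)$ and $\pth_z(a,y,b)$, where $x$ and $y$ are the
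tails of $e^z_i$ and $e^z_j$, derive $\cl(e^z_t)$ for all $i\leq t\leq j$.
\end{description}

\begin{lemma} \label{lemma-sound}
If $\sh(r)$ can be derived for $Y$, then $r$ is justified.
\end{lemma}

\begin{proof}
Suppose $r$ is not justified, so that it is not shielded. We show that each rule
derives true atoms from true atoms. This is immediate for R2 and R3.

For R1, suppose $v$ is not shielded. If $(v,y)$ is closed then $y$ is shielded.
As there is a path to $v$ without justified vertices, $y$ must itself be
justified. The condition of R1 then makes $v$ justified, a contradiction.

For R4, the arcs $e^z_i$ and $e^z_j$ are closed, so let $i<t<j$. Take the sum
modulo 2 of the two shielded paths, the arcs $e^z_i$ and $e^z_j$, and an
undirected path inside $C_z$ between their heads. This arc set $\Gamma$ has even
degree at every vertex. The faces can therefore be given two colours so that the
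colour changes exactly across $\Gamma$. The unshielded vertices outside $C_z$
form a connected set that contains $r$ and meets no arc of $\Gamma$. So all
faces at these vertices have the same colour, say white. The two paths have the
same parity, so the ray crosses $\Gamma$ an even number of times and ends in a
white face. Along the dual cycle, the colour changes only at $e^z_i$ and
$e^z_j$. Hence the faces at $e^z_t$ are black, and its tail is shielded.
\end{proof}

\begin{definition}
A \emph{fact} is a single atom, or a set $\{\cl(e)\mid e\in J\}$, where $J$ is
an interval of one of the lists $e^z_1,e^z_2,\ldots$ or an interval in the
cyclic order of the arcs leaving a vertex. A \emph{task} is a sequence of facts,
each tagged as a \emph{premise} or a \emph{goal}. A set $Y$ \emph{serves} the
task if each goal can be derived for $Y$ from the premises that precede it.
\end{definition}

\begin{algorithm}[ht]
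\caption{Check whether $Y$ serves a task.} \label{alg-check}
\begin{algorithmic}[1]
\State $\mathit{known}\gets$ the closure of $\emptyset$ under R1--R4
\For{each fact $f$ of the task, in order}
\State \textbf{if} $f$ is a premise \textbf{then} add it to $\mathit{known}$ and
close under R1--R4
\State \textbf{if} $f$ is a goal not contained in $\mathit{known}$ \textbf{then}
return false
\EndFor
\State return true
\end{algorithmic}
\end{algorithm}

There are polynomially many atoms, rules and facts, so Algorithm
\ref{alg-check} runs in polynomial time. A superset of a set that serves a task
also serves it.

\subsection{Algorithm \ref{alg-table}}

The idea of Algorithm \ref{alg-table} is to remember, for every short task, the
smallest set found that serves it. Let $D=\lceil\log_{4/3}n\rceil$ and
$p=\lceil c\,\eps^{-6}\log^{18}n\rceil$, for a sufficiently large absolute
constant $c$.

\begin{algorithm}[ht]
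\caption{Construct a small solution of a planar AND/OR graph.} \label{alg-table}
\begin{algorithmic}[1]
\State $\mathcal F\gets\{\emptyset\}$
\For{$D+1$ rounds}
\State $\mathcal C\gets\{Y_1\cup Y_2\cup E\mid Y_1,Y_2\in\mathcal F,\
E\subseteq V,\ |E|\leq p\}$
\For{each task of length at most $p$ that is served by a member of $\mathcal C$}
\State add a smallest such member to $\mathcal F$
\EndFor
\EndFor
\State let $Y$ be a smallest member of $\mathcal F\cup\{V\}$ for which $\sh(r)$
can be derived
\State return the justified vertices of $Y$
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{th-correct}
Algorithm \ref{alg-table} returns a solution of $G$ in time $n^{O(p)}$.
\end{theorem}

\begin{proof}
For $V$ one can derive $\sh(r)$ by R1 and R2, so $Y$ exists. The output is a
solution by Lemma \ref{lemma-sound}. There are $n^{O(p)}$ tasks, so $\mathcal F$
and $\mathcal C$ always have $n^{O(p)}$ members.
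\end{proof}

\subsection{Algorithm \ref{alg-af}}

Algorithm \ref{alg-af} combines Algorithm \ref{alg-table} with Lemma
\ref{lemma-reduction}.

\begin{algorithm}[ht]
\caption{Construct a small strongly admissible labelling that labels $A$
$\inn$.} \label{alg-af}
\begin{algorithmic}[1]
\State construct and embed the AND/OR graph of Lemma \ref{lemma-reduction}
\State run Algorithm \ref{alg-table} (if $r$ is the only vertex, take $\{r\}$)
\State label the AND vertices of the solution $\inn$, its OR vertices $\out$,
and the rest $\undec$
\State compute the grounded min-max numbering of $\AF$ restricted to the
solution
\end{algorithmic}
\end{algorithm}

The labelling is strongly admissible by Lemma \ref{lemma-reduction} and Theorem
\ref{th-correct}. Removing its $\undec$ arguments changes no min-max number, and
what remains is the grounded labelling of the restricted framework. So line 4
yields the correct numbering. To prove Theorem \ref{th-main}, it remains to bound
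the size of the solution.

\section{Minimality} \label{sec-min}

Fix a smallest solution, and turn it into a subgraph $X$ of $G$ by keeping all
arcs that leave its AND vertices and one arc within the solution for each of its
OR vertices. By minimality, each vertex of $X$ is reachable from $r$ in $X$. We
split $X$ recursively into slightly overlapping pieces with short tasks. These
pieces are only used in the analysis. We speak of vertices and arcs in $G$, and
of nodes and edges in a piece.

\subsection{Pieces}

A \emph{band} is a set $S=C_t$, or a set $S=C_t\setminus C_z$ with
$C_z\subsetneq C_t$. In the latter case $z$ is its \emph{floor}. An arc can only
leave a band by entering $C_z$, and a directed path between two vertices of a
band stays inside it.

We use two kinds of \emph{cells}.
\begin{itemize}
\item A \emph{plain cell} is a band $S$ with a (possibly empty) set $Q$ of
vertices of $X$ in $S$, such that no arc of $X$ goes from $Q$ to $S\setminus Q$.
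It has its own \emph{plain node} for each vertex of $Q$, and an \emph{inner
edge} for each arc of $X$ within $Q$. Its \emph{exits} are the arcs of $X$ that
leave $Q$. It may have goals $\sh(v)$ with $v\in Q$, and goals $\pth_z(u,v,b)$
for which $X$ has a path within $Q$ with these ends and this parity.
\item A \emph{fan} is a single node for a vertex $v$ of $X$. Its exits form an
interval $J$ of the arcs of $X$ that leave $v$, and its goal is
$\{\cl(e)\mid e\in J\}$.
\end{itemize}
The same vertex may have nodes in several cells.

\begin{definition} \label{def-piece}
A \emph{piece} is a list of cells and premises, divided into consecutive
\emph{layers}, with the following structure.
\begin{description}
\item[P1] Each exit $e=(x,y)$ of a cell is \emph{linked} or \emph{waived}. If it
is linked, there is an edge from the node for $x$ to a plain node for $y$ in an
earlier layer. If it is waived, some premise before the cell contains $\cl(e)$
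or is $\sh(y)$.
\item[P2] There may also be \emph{idle edges}. An idle edge leaves a node in the
place of a waived exit, and goes to a plain node in an earlier cell.
\item[P3] The graph of all nodes and edges is embedded in the plane. The edges
at a node take the places of distinct arcs of $X$ at its vertex, with the same
directions and in the same cyclic order as in $G$. Inner and linked edges take
the places of their own arcs. An edge that enters a plain cell takes the place
of an arc that enters $Q$ from outside $Q$.
\end{description}
The \emph{size} of a piece is its number of plain nodes. A \emph{source} is a
node without incoming edges. The \emph{task} of a piece is obtained by replacing
each cell in the list by its goals. To serve a piece is to serve its task.
\end{definition}

The graph of a piece is acyclic, and each fan is a source. Idle edges have no
logical meaning. They are there to keep the number of sources small.

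The \emph{initial piece} has one cell, which has band $V$, contains all of $X$
and has the goal $\sh(r)$.

\begin{lemma} \label{lemma-base}
Every piece is served by the set of vertices of its plain nodes.
\end{lemma}

\begin{proof}
Go through the cells in order, and through each cell in reverse topological
order. By P1 and R2, we can derive $\cl(e)$ for all exits and inner edges that
leave the current node. For a fan this is its goal. For a plain node R1 yields
$\sh$ of its vertex. The path goals then follow by R2 and R3.
\end{proof}

\subsection{Two operations on pieces}

The first operation divides a cell into cells with smaller bands. Let a plain
cell with band $S$ and vertex set $Q$ be given, with a nonempty set
$M\subseteq S$ of \emph{marks}. Add the floor (if there is one) to $M$, close
the set under lowest common ancestors in $\mathcal T$, and remove the floor
again. This gives a set $M'\subseteq S$ with $|M'|\leq2|M|$. Each component of
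$\mathcal T[S\setminus M']$ has at most one child outside itself, and is
therefore a band. The \emph{depth} of a vertex is its number of proper ancestors
in $M'$.

To \emph{refine} the cell at $M$, replace it by the following entries, for each
depth $d$ in decreasing order:
\begin{enumerate}
\item for each $v\in M'\cap Q$ of depth $d$, a fan with all arcs of $X$ that
leave $v$;
\item the premises $\sh(v)$ for these vertices;
\item for each component $S'$ of depth $d$, a plain cell on $Q\cap S'$.
\end{enumerate}
The vertices of $M'\cap Q$ are called \emph{extracted}. All edges into their
nodes are deleted, and the corresponding inner edges and linked exits become
waived exits. Other inner edges that now join different cells become linked
exits. Each depth forms a layer, and so do the parts of the old layer before and
after the cell. For each path goal, cut its path into extracted vertices and
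maximal subpaths within the new plain cells, and make each of these subpaths a
goal. A goal $\sh(v)$ moves with $v$, or is omitted if $v$ is extracted.

\begin{lemma} \label{lemma-refine}
Refining yields a piece. It adds $O(|M|)$ layers, sources and premises, and
replaces each goal of the cell by $O(|M|)$ goals in distinct cells. A set that
serves the new piece serves the old piece once the extracted vertices are added
to it.
\end{lemma}

\begin{proof}
An arc between two new cells either increases the depth, or goes from a plain
cell to its floor, which is then extracted. This gives P1. Properties P2 and P3
are preserved because we only delete edges, and the counts are immediate. Each
new premise $\sh(v)$ follows by R1 from the goal of the preceding fan of $v$.
Hence all new goals can be derived in order, and the old goals follow from them
by R2 and R3.
\end{proof}

A fan can in turn be divided into several fans by dividing its interval. This
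preserves P1--P3, and the new goals together give the old one.

The second operation duplicates part of a cell. The \emph{triangle} of a plain
node $a$ is the set $\Delta$ of nodes that $a$ reaches by inner edges, including
$a$. Its vertices are all vertices of the band that the vertex of $a$ reaches in
$X$. Its exits are the exits of the cell with their tail in $\Delta$.

\begin{lemma} \label{lemma-double}
Let $\Delta$ be the triangle of a node $a$ whose vertex is not $r$, and suppose
it has an exit. Add a second copy of $\Delta$ as a new cell, and move all linked
and idle edges that leave $\Delta$ to the second copy. Add an edge that leaves
the first copy in the place of one of its exits, and enters the second copy of
$a$ in the place of some incoming arc of $X$. The resulting graph satisfies P3.
\end{lemma}

\begin{proof}
Consider $\Delta$ as a connected subgraph of $X$, and let $z$ be the floor of
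its band. The tail of an arc of $X$ that enters $\Delta$ is not in $C_z$ and is
not reachable from $a$. A path from $r$ to this tail therefore avoids $\Delta$
and $C_z$. So the tails of the entering arcs lie in one connected set, the heads
of the exits lie in the connected set $C_z$, and these two sets and $\Delta$ are
pairwise disjoint. It follows that all entering arcs lie in one face of $\Delta$
and all exits lie in one face of $\Delta$. If it is the same face, the two kinds
of arcs do not interleave along its boundary. By P3, the same holds for the
edges at $\Delta$ in the piece.

Suppose the faces are the same. Then $\Delta$ can be enclosed in a disc, with
the entering edges in one interval of its boundary and the leaving edges in a
disjoint interval. Replace the disc by two discs that each contain a copy of
$\Delta$. Attach the entering edges to the first and the leaving edges to the
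second. The exit places of the first disc and the entering places of the second
then face the gap between the discs, through which the new edge can be drawn.

Suppose the faces differ. Then the first copy with everything attached through
its entering edges is disjoint from the second copy with everything attached
through its leaving edges. Two disjoint plane graphs can be joined by an edge at
any two places.
\end{proof}

\subsection{A forest whose paths are cheap to duplicate}

We will cut a piece along directed paths and duplicate their triangles. We
therefore need paths whose triangles are small.

\begin{lemma} \label{lemma-barrier}
Let $v$ be a vertex of $X$ outside $C_z$. There are two directed paths in $X$,
outside $C_z$, such that every directed path of $X$ that starts at a vertex that
reaches $v$ in $X$, and ends in $C_z$, meets one of them.
\end{lemma}

\begin{proof}
This is trivial if $v=r$. Otherwise, let $\Theta$ be the subgraph of $X$ induced
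by the vertices that reach $v$. Say it has $n'$ vertices, $m'$ arcs and $f'$
faces. Call a corner of a face a \emph{switch} if its two arcs both enter or
both leave its vertex. Each vertex other than $r$ and $v$ has at least two
corners that are not switches. By Euler's formula there are at most
$2m'-2(n'-2)=2f'$ switches. As $\Theta$ is acyclic, each face has at least two.
So each face has exactly two, and is bounded by two directed paths.

The connected set $C_z$ is disjoint from $\Theta$ and so lies in one face. On a
path from $\Theta$ to $C_z$, the last vertex in $\Theta$ is on the boundary of
that face.
\end{proof}

The \emph{shadow} of a directed path in a piece is the union of the triangles of
its nodes.

\begin{lemma} \label{lemma-forest}
Let $L\geq1$. Let a piece have size $W\geq 2$, $N$ nodes and $\rho$ sources, and
suppose each plain cell has at most $W/L$ nodes. Then its graph has a
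depth-first search forest with at most $\rho+O(L\log N)$ roots, in which every
directed path has a shadow of at most $3W/L$ nodes.
\end{lemma}

\begin{proof}
Fix an order on the edges leaving each node, to be used by the search. Whatever
the roots are, a forest path from $u$ to $v$ is the lexicographically first
directed path from $u$ to $v$. Indeed, in an acyclic graph, exploring an earlier
edge that leads to $v$ would already have finished $v$. So there are at most
$N^2$ candidates for forest paths, and they do not depend on the roots.

The \emph{middle shadow} of a path is its shadow without its first and last
cell. A random sample of $\lceil 3L\ln N\rceil$ plain nodes misses a given set
of at least $W/L$ plain nodes with probability at most $N^{-3}$. Hence there is
a sample that meets every candidate's middle shadow of size at least $W/L$.

For each sampled node whose cell has a floor $z$, apply Lemma
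\ref{lemma-barrier} to its vertex and $z$. On each of the two paths, select the
first vertex that belongs to the cell (if any). Its node reaches all other nodes
of that path in the cell. Start searches from the selected nodes and the
sources, in the order of their cells, skipping nodes that were already found.

Suppose a forest path $P$ has a sampled node $v$ in its middle shadow. The first
node of $P$ in the cell of $v$ reaches $v$, and $P$ leaves this cell in the
place of an exit, which enters $C_z$. By Lemma \ref{lemma-barrier}, $P$ contains
a node that is reachable from a selected node of this cell. That node was found
before any search from a later cell started. But the root of the tree of $P$ is
in a later cell, a contradiction. So the middle shadow has fewer than $W/L$
nodes, and the first and last cell add at most $2W/L$.
\end{proof}

\subsection{Cutting along the forest}

We use the planar separator theorem \cite{LT79} in the following form. The
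vertices of a planar graph with $m$ vertices and nonnegative vertex weights can
be partitioned into a separator of $O(\sqrt m)$ vertices and two mutually
non-adjacent sets, each with at most two thirds of the total weight.

\begin{lemma} \label{lemma-cut}
Let a plane directed graph have $N$ nodes, $\nu$ special edges and a spanning
forest $F$ of at most $k$ trees, directed away from their roots. Its nodes can
be partitioned into sets $V_1,V_2,H,K$ and $O(\sqrt k)$ directed paths of $F$,
called \emph{seams}, each assigned a \emph{side} 1 or 2, such that:
\begin{enumerate}
\item[(a)] $|V_1|,|V_2|\leq 2N/3$, $|H|=O(N/\sqrt k+\sqrt k)$ and
$|K|=O(\sqrt k)$.
\item[(b)] A node of $V_s$ has no neighbour in $V_{3-s}$, in $H$ or on a seam of
side $3-s$.
\item[(c)] A seam contains no root and $O(\nu/k+1)$ special edges. If a node of
one seam descends in $F$ from the first node of another seam, it descends from
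the last node of that seam.
\item[(d)] The edges around each node can be divided into intervals that each
lead to at most one of the three sets $V_1,V_2,H$. This takes $O(\sqrt k)$
intervals in total for $K$, and at most four for any other node.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $F$ to an undirected spanning tree by fewer than $k$ \emph{joining
edges}, adding new edges if the graph is disconnected. Walk once around this
tree. Record a \emph{visit} to a node each time the walk arrives at it, and each
time the walk passes the end of a non-tree edge at it. Arrange the visits on a
cycle. Successive visits to the same node can be joined by chords inside the
cycle, and the two visits of each non-tree edge by a chord outside it, without
crossings.

Cut the cycle into $O(k)$ intervals, each with at most $\lceil N/k\rceil$ first
visits to nodes, at most $\lceil2\nu/k\rceil$ traversals of special edges, and
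no traversal of a joining edge. As the outside chords do not cross, only $O(k)$
pairs of intervals are joined by them. For the same reason, among the outside
chords that leave a given interval, those to any one other interval are
consecutive. Cut each interval again, just before each of these groups except
the first. This does not separate the ends of an outside chord within the
interval, as such a chord cannot enclose the end of a chord that leaves it. The
intervals now form $O(k)$ \emph{regions} of one or two intervals each, and every
outside chord stays within a region.

Contracting each region gives a planar graph. Weight each region by its number
of first visits, and apply the separator theorem. This labels each region, and
its visits, with $1$, $2$ or $\ast$ (for the separator). Divide the cycle into
$O(\sqrt k)$ \emph{stretches}: the intervals labelled $\ast$, and the gaps
between them. Each stretch has a single label.

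Let $K_0$ be the set of nodes of the first and last visits of the stretches, and
let $R$ be the smallest subtree of the spanning tree that contains $K_0$. Let
$K$ consist of $K_0$ and the nodes of degree at least three in $R$. Then
$|K|=O(\sqrt k)$, and $R\setminus K$ consists of $O(\sqrt k)$ chains. The
stretch can only change between two consecutive visits to nodes of $K_0$. So
each subtree that hangs off $R$ is toured within one stretch. Each chain is
passed twice, and each of these passes, including the subtrees that hang off
that side, lies within one stretch.

Let $V_s$ be the set of nodes outside $K$ whose visits are all labelled $s$. Let
$H$ be the set of nodes outside $R$ whose visits are labelled $\ast$. Because of
the inside chords, the two passes of a chain cannot be labelled 1 and 2. So the
remaining nodes lie on chains with a pass labelled $\ast$. Such a chain gets the
label of its other pass as its side (side 1 if this is also $\ast$). It contains
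no joining edge, so it lies in one tree of $F$. Move its topmost node to $K$,
and let the at most two directed paths that remain be seams.

Point (a) follows from the choice of the intervals and the separator. For (b)
and (d), each edge at a node, other than an edge of $R$, is encountered within
one stretch, and its other end has a visit with the label of that stretch. This
is because hanging subtrees stay within a stretch and outside chords stay within
a region. Edges of $R$ join nodes of the same chain or have an end in $K$. This
gives (b). For (d), put each edge of $R$ in an interval of its own, and divide
the other edges further wherever the stretch changes. The degrees in $R$ of the
nodes of $K$ add up to $O(\sqrt k)$, which gives the stated counts. The first
part of (c) holds by construction. For the second part, the tree path between
two seam nodes lies in $R$, and seam nodes have degree two in $R$.
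\end{proof}

\subsection{Splitting a piece}

We can now prove the main lemma. All constants hidden in the $O$-notation are
absolute.

\begin{lemma} \label{lemma-split}
There is a constant $c_0$ such that the following holds for integers $k,L\geq2$
with $\sqrt k\leq L\leq k$. Let a piece have size $W\geq k^2$, $\Lambda$ layers,
$\nu$ idle edges and $\rho$ sources, where $\rho+c_0L\log W\leq k$. Then there
are two pieces, of sizes $W_1$ and $W_2$, and a set $E$ of $O(L)$ vertices, such
that:
\begin{enumerate}
\item If $Y_1$ and $Y_2$ serve the two pieces, then $Y_1\cup Y_2\cup E$ serves
the original piece.
\item $W_1,W_2\leq(2/3+\delta)W$ and $W_1+W_2+|E|\leq(1+\delta)W$, where
$\delta=O(\sqrt k/L)$.
\item Each of the two pieces has at most $\rho+c_0L\log W$ sources.
\item Apart from deletions and the division of fans, each of them arises by
refining at $O(L)$ marks and then adding $O(\sqrt k(\Lambda+L)+\nu/\sqrt k)$
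cells, idle edges, premises and path goals, without further layers.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: choosing the cut.} In each plain cell, go bottom-up through the
part of $\mathcal T$ on its band. Mark a vertex whenever its subtree contains
more than $W/L$ vertices of $Q$ that have not been cut off by earlier marks.
This takes at most $L$ marks in total. After refining at them, each plain cell
has at most $W/L$ nodes, and the size has dropped by only $O(L)$. Apply Lemma
\ref{lemma-forest} (with $L$ adjusted by a constant factor to the new size) to
obtain a forest $F$. For sufficiently large $c_0$ it has at most $k$ roots, and
its paths have shadows of size $O(W/L)$. Apply Lemma \ref{lemma-cut} to $F$,
with the idle edges as the special edges.

Next, refine at the plain nodes of $K$, which extracts $O(\sqrt k)$ further
nodes. Divide their fans, and the fans in $K$, according to (d). This gives
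$O(\sqrt k)$ fans. Any other fan is a root and hence lies in $V_1$, $V_2$ or
$H$. By (b) and (d), every fan now has edges to at most one of these three sets.
Let $E$ be the set of all vertices extracted in this step. By Lemma
\ref{lemma-refine}, it suffices for point 1 to serve the current piece.

\emph{Step 2: ordering the triangles.} Cut the seams into \emph{segments}, which
are their maximal subpaths within plain cells. A directed path has at most one
linked edge per layer. By (c), there are therefore
$O(\sqrt k(\Lambda+L)+\nu/\sqrt k)$ segments. Number them
$\sigma_1,\sigma_2,\ldots$ in the order in which the search finished their first
nodes $a_1,a_2,\ldots$. Let $\Delta_i$ be the triangle of $a_i$, and give it the
side of its seam. The segments of a seam lie in distinct cells, so their
triangles are disjoint subsets of its shadow. Hence
\begin{equation} \label{eq-overlap}
\textstyle\sum_i|\Delta_i|=O(\sqrt k\,W/L).
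\end{equation}
We claim that
\begin{equation} \label{eq-order}
\text{if $\Delta_i$ contains a node $x$ of $\sigma_j$, then $j\leq i$.}
\end{equation}
Suppose $j>i$. Since $a_i$ reaches $x$, the search finishes $a_i$ no earlier
than $x$, and it finishes $a_i$ before $a_j$. As $x$ descends from $a_j$ in $F$,
so does $a_i$. By (c), or because both segments are on the same seam, $a_i$ is
then a proper descendant of $x$. This contradicts acyclicity.

\emph{Step 3: reporting the exits.} Suppose $\Delta_i$ has exits, and let $z$ be
the floor of its band. For each exit, choose an inner path from $a_i$ to its
tail, and group the exits by the parity of this path. In each of the at most two
groups, take the first and the last exit in the list $e^z_1,e^z_2,\ldots$. Call
the at most four corresponding path atoms the \emph{certificate} of $\Delta_i$.
By R4, it yields at most two interval facts that together contain $\cl(e)$ for
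every exit $e$ of $\Delta_i$. Call these its \emph{report}. Directly before each
cell, insert the reports of its triangles as premises, in increasing order of
$i$.

\emph{Step 4: restricting to one side.} Piece $s$ (for $s=1,2$) keeps all
premises. It keeps the plain nodes in $V_s\cup H\cup\bigcup_i\Delta_i$, and the
fans without an edge to $V_{3-s}$. It keeps the edges between these nodes, and
the goals whose first node is kept. The only plain nodes that are removed lie in
$V_{3-s}$.

Consider an edge from a kept node $x$ to a removed node $y$. Then $x$ is plain,
and by (b) it lies in $V_{3-s}$ or on a seam. In both cases $x$ lies in some
triangle, so the edge is not inner. The kept part of each plain cell is
therefore again a plain cell, and it contains the paths of its goals.

Let $i$ be least with $x\in\Delta_i$. By (\ref{eq-order}), an inner path from
$a_i$ to $x$ meets no segment other than $\sigma_i$. Extend this path to $y$. By
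(b), the node just before its first node in $V_{3-s}$ is on a seam of side
$3-s$. Hence $\Delta_i$ has side $3-s$. If the edge is linked, waive its exit,
using the report of $\Delta_i$. If it is idle, just delete it.

\emph{Step 5: providing the certificates.} In piece $s$, go through the
triangles $\Delta_i$ of side $s$ that have exits, in increasing order of $i$.
Apply Lemma \ref{lemma-double} to each. This is possible because $a_i$ had a
parent in $F$, so that its vertex is not $r$. Put the new cell directly before
the report of $\Delta_i$, in the layer of the old cell, and give it the
certificate as its goals. Its exits are linked or waived as they were in the old
cell. In the old cell they all become waived, using the report. The additional
edge is idle.

We have to check P1 for a waived exit of the new cell. If it was waived before
Step 3, its premise precedes all reports for the old cell. If it was waived
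earlier in Step 5, it uses the report of some $\Delta_j$ with $j<i$. If it was
waived in Step 4, it uses the report of the first triangle $\Delta_j$ that
contains its tail. That triangle has side $3-s$, so again $j<i$. In each case
the premise precedes the new cell. The edges that were moved go to cells before
the new cell, so P1--P3 hold. This completes the construction and proves point
4.

\emph{Point 1.} The lists of the two pieces are parts of one common list. Every
goal from before Step 3 occurs in at least one piece, since every node is kept
at least once. Every report is preceded by its certificate, which consists of
goals of one of the pieces. By induction along the common list, all reports and
goals can be derived for $Y_1\cup Y_2$ from the preceding premises that are not
reports.

\emph{Point 2.} Apart from the plain nodes of $V_s$, piece $s$ has at most
$|H|+2\sum_i|\Delta_i|$ plain nodes. By (a) and (\ref{eq-overlap}) this is
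$O(\sqrt k\,W/L)$. The remaining plain nodes of $V_1$ and $V_2$ and the
extracted nodes are distinct plain nodes of the original piece. Finally,
$|V_s|\leq2(W+k)/3$ and $k\leq W/k$.

\emph{Point 3.} A plain node of $V_s\cup H$ that is not a root of $F$ keeps the
edge from its parent. This follows from (b) if the parent is plain, and from the
choice of the fans otherwise. A seam node keeps the edge from its parent unless
it is the first node of its seam or its parent was extracted, which gives
$O(\sqrt k)$ exceptions. Every other kept plain node has an incoming inner edge
in a triangle. Step 5 creates no sources, because of the idle edges. So the
sources are among the $\rho+O(L\log W)$ roots of $F$, the $O(\sqrt k)$ fans
created after $F$ was chosen, and the $O(\sqrt k)$ exceptions.
\end{proof}

\subsection{The approximation guarantee}

\begin{theorem} \label{th-ratio}
For every planar AND/OR graph, the solution returned by Algorithm
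\ref{alg-table} is at most $1+\eps$ times as big as a smallest solution.
\end{theorem}

\begin{proof}
Let $L=\lceil c_1\eps^{-2}\log^4n\rceil$ and
$k=\lceil 1+c_0(D+1)L\log n\rceil$. Then $\sqrt k/L=O(\log n/\sqrt L)$. For a
sufficiently large constant $c_1$ we therefore have
$D\leq\sqrt k\leq L\leq k$, and the $\delta$ of Lemma \ref{lemma-split} is at
most $\eps/(12D)$. Since $k=O(\eps^{-2}\log^6n)$, the constant $c$ can be chosen
to make $p$ exceed any fixed multiple of $k^3$.

Starting from the initial piece, apply Lemma \ref{lemma-split} recursively to
every piece of size more than $p$. Sizes shrink by a factor $3/4$ or better, so
the recursion has depth at most $D$. At depth $d$ there are at most
$1+dc_0L\log n$ sources, so the lemma remains applicable.

We check that all tasks are short. Along a branch of the recursion there are
$O(DL)=O(k)$ marks in total, so $\Lambda=O(k)$. A split increases the number of
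idle edges from $\nu$ to at most $(1+O(1/\sqrt k))\nu+O(k^{3/2})$. As
$D\leq\sqrt k$, we have $\nu=O(k^2)$ throughout. So each split introduces
$O(k^{3/2})$ premises and path goals, which is $O(k^2)$ along a branch. The
parts into which one path goal is later cut always lie in distinct cells. Each
later mark therefore adds $O(1)$ parts to it, so there are $O(k^3)$ path goals
in total. There are at most $k$ fans. Hence each task has length $O(k^3)$, which
is at most $p$.

We now show by induction that if the recursion below a piece of size $W$ has
height at most $h$, then after $h+1$ rounds $\mathcal F$ contains a set of size
at most $(1+\delta)^hW$ that serves it. If $W\leq p$, the set of Lemma
\ref{lemma-base} is a candidate in the first round. Otherwise, after $h$ rounds
$\mathcal F$ contains sets $Y_1$ and $Y_2$ that serve the two smaller pieces,
with $|Y_s|\leq(1+\delta)^{h-1}W_s$. By points 1 and 2 of Lemma
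\ref{lemma-split}, $Y_1\cup Y_2\cup E$ is a suitable candidate in the next
round.

For the initial piece, we obtain a set for which $\sh(r)$ can be derived and
whose size is at most $(1+\delta)^D\leq1+\eps$ times that of $X$.
\end{proof}

Theorem \ref{th-main} follows from Lemma \ref{lemma-reduction}, Theorem
\ref{th-correct} and Theorem \ref{th-ratio}.

\section{Discussion} \label{sec-disc}

We have shown that explanations of grounded acceptance can be made provably
almost minimal, in quasi-polynomial time, in planar frameworks whose only even
cycles are mutual attacks. In all planar frameworks, the same holds among the
explanations that follow a given ranking. The algorithm combines partial
explanations that were chosen independently. It does not require them to agree
on their overlap, because planarity forces them to meet.

Two limitations should be stated. First, the runtime is not polynomial, and its
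exponent makes the algorithm unsuitable for practical use. We do not know
whether there is a polynomial-time approximation scheme. Second, for planar
frameworks with longer even cycles we do not approximate the unrestricted
minimum. A smallest labelling then still follows some ranking, but the algorithm
does not know it, and it needs a ranking to define the sets $C_z$. Whether this
dependence can be removed is a natural question for future research.

\section{Epilogue} \label{sec-epi}

We finish with two related questions: what happens if vertices have different
costs, and whether the minimum could have been computed exactly.

\subsection{Weights, strongly admissible sets and circuits}

\begin{theorem} \label{th-weights}
For each fixed $\eps>0$, a solution of a planar AND/OR graph with nonnegative
rational vertex weights, of weight at most $1+\eps$ times the minimum, can be
computed in quasi-polynomial time.
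\end{theorem}

\begin{proof}
Let $\eps\leq1$, let $w$ be the weight function and let $\mathit{opt}$ be the
minimum. We can test directly whether $\mathit{opt}=0$. Otherwise, try all
values for the greatest weight $M$ in an optimal solution, so that
$M\leq\mathit{opt}\leq nM$. Put
\[
w'(v)=1+\left\lfloor\frac{n\min(w(v),5nM)}{\eps M}\right\rfloor .
\]
Give each AND vertex $v$ an additional outgoing path of $w'(v)-1$ new AND
vertices. Subdivide each arc leaving an OR vertex $v$ by $w'(v)-1$ new AND
vertices. The resulting graph is planar and of polynomial size, and its smallest
solutions correspond to those of least $w'$-weight. Theorem \ref{th-ratio} gives
a solution whose weight, with all weights capped at $5nM$, is at most
$(1+\eps)(\mathit{opt}+\eps M)\leq(1+\eps)^2\mathit{opt}$. As this is less than
$5nM$, none of its weights was capped. It remains to rescale $\eps$.
\end{proof}

Giving weight 1 to the $\inn$ arguments and weight 0 to the $\out$ arguments
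yields a scheme for smallest strongly admissible \emph{sets} in case 1 of
Theorem \ref{th-main}, because these sets are the sets of $\inn$ arguments of
strongly admissible labellings \cite{CD19}. Likewise, a monotone circuit with a
planar graph and one input gate per variable is a planar AND/OR graph, in which
the inputs are AND vertices without successors. Giving weight 1 to the inputs
and weight 0 to the other gates yields a scheme for its minimum satisfying
assignment.

\subsection{The exact problem}

\begin{theorem}
Deciding whether a given argument is labelled $\inn$ by a strongly admissible
labelling of at most a given size is NP-hard for planar acyclic frameworks.
\end{theorem}

\begin{proof}
Vertex cover is NP-hard for connected planar graphs \cite{GJS76}. Take such a
graph, embedded with $m$ edges and $\phi$ faces, and a spanning tree of its dual
with root $f_0$. We construct an AND/OR graph with root $f_0$.
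\begin{itemize}
\item Each vertex $u$ becomes an OR vertex, whose only successor is a new AND
vertex.
\item Each face $f$ becomes an AND vertex. If $f\neq f_0$, there is also an OR
vertex $f'$ whose only successor is $f$.
\item Each edge $e=uv$ becomes an OR vertex with two AND successors $(e,u)$ and
$(e,v)$, which have arcs to $u$ and $v$ respectively.
\item If $e$ joins a parent face $f$ to a child face $g$ in the dual tree, there
is an arc from $f$ to $e$, and there are arcs from $(e,u)$ and $(e,v)$ to $g'$.
Any other edge receives an arc from one incident face.
\end{itemize}
Draw $u,(e,u),e,(e,v),v$ along the edge $e$, and $f$ and $f'$ inside the face
$f$. This shows that the graph is planar. It is acyclic because the arcs follow
the dual tree.

By induction along that tree, a solution contains all vertices $f$, $f'$ and
$e$. It contains at least one successor of each $e$, and hence a vertex cover
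with its successors. Conversely, each vertex cover gives such a solution. So the
minimum size is $2\phi-1+2m+2\tau$, where $\tau$ is the size of a smallest
vertex cover.

Reverse all arcs to obtain a planar acyclic framework. As AND and OR vertices
alternate, its grounded labelling labels the former $\inn$ and the latter
$\out$. Its strongly admissible labellings that label $f_0$ $\inn$ are therefore
exactly the solutions.
\end{proof}

\end{document}
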